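\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for an Augmented Lagrangian Method\\
for Stable Principal Component Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable principal component pursuit (SPCP) is a convex program that separates a noisy matrix into a low-rank part and a sparse part. Aybat, Goldfarb and Iyengar proposed for it an alternating direction method, NSA, whose penalty parameters $\rho_k$ may increase without bound, and proved a convergence theorem for its primal and dual iterates. We give a short, self-contained proof of that theorem. Minimizing out the sparse variable replaces the constraint and the $\ell_1$ term by a single Lipschitz function, the $\ell_1$ distance to a Euclidean ball. One inequality then gives the convergence of the low-rank iterates. The remaining conclusions follow from uniqueness: this distance has a unique nearest point and, off the boundary sphere, a unique subgradient. No subproblem has to be solved explicitly. The proof covers bounded and unbounded penalties, and weakens the condition for convergence of the multipliers from $\sum_k\rho_k^{-2}=\infty$ to $\sum_k\rho_k^{-1}=\infty$.
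\end{abstract}

\section{Introduction}
Let a data matrix $D\in\reals^{m\times n}$ be the sum of a low-rank matrix and a sparse matrix. It was proved in \cite{CLMW} that, under incoherence and randomness assumptions, a convex program recovers both summands with high probability. If $D$ also contains dense noise of Frobenius norm at most $\delta$, then by \cite{ZLWCM} they can be estimated, with error proportional to $\delta$, from the \emph{stable principal component pursuit} (SPCP) problem
\begin{equation}
(P):\quad \min_{X,S\in\reals^{m\times n}}\{\norm{X}_*+\xi\norm{S}_1:\ \norm{X+S-D}_F\le\delta\}
\end{equation}
with $\xi=1/\sqrt{\max\{m,n\}}$. Here $\norm{X}_*$ is the sum of the singular values of $X$, $\norm{S}_1=\sum_{i,j}|S_{ij}|$, and $\norm{\cdot}_F$ is the norm of the trace inner product $\ip{\cdot,\cdot}$. In what follows, $D$ and $\xi>0$ are arbitrary.

Algorithms for $(P)$ are surveyed in \cite{MA}. Our subject is the non-smooth augmented Lagrangian algorithm (NSA) of Aybat, Goldfarb and Iyengar and its convergence theorem \cite[Theorem~5.2]{AGI}. Their proof uses three lemmas: a thresholding formula for the constrained subproblem, a subgradient property of the indicator function of the constraint, and the summability of five series. Once the low-rank iterates are known to converge, it passes to the limit in the thresholding formula. This requires studying the roots of a sequence of scalar equations and inverting the limiting equation. The only other proof we know, by Aybat and Iyengar \cite[Theorem~3.3]{AI}, allows missing entries and follows the same route. They trace the added difficulty over the noiseless case \cite{LCM} to the unbounded subgradients of the indicator function.

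In this paper we remove the indicator function by minimizing over $S$ first. NSA then becomes an iteration for two Lipschitz functions, in which neither $S$ nor the multiplier of the constraint appears. The limits of these two variables and of the remaining multiplier are identified afterwards by a uniqueness lemma that does not involve the algorithm. The thresholding formula, the scalar equations and their limit analysis are not needed, and the descent inequality comes from squaring two update rules and subtracting.

Several ingredients are due to others. The Lyapunov function in Section~\ref{sec:adm}, and the use of $\sum_k\rho_k^{-1}=\infty$ to find one optimal limit point, come from Lin, Chen and Ma \cite{LCM}. Both appear in \cite{AGI}, as does the use of $\sum_k\rho_k^{-2}=\infty$ to find a subsequence with vanishing residual. The form \eqref{eq:rec1}--\eqref{eq:rec2} of the iteration, and inequality \eqref{eq:descent} without its $\Delta$ term, are used for bounded penalties by Lorenz and Tran-Dinh \cite[Section~3]{LT}, who follow Svaiter \cite{Sv}. Lin, Liu and Li \cite{LLL} showed, for a linearized parallel method, that bounded subgradients permit unbounded penalties. Partial minimization is itself a standard device. Our contribution is to apply it to NSA, and to see that Lemma~\ref{lem:dist} then replaces all of the analysis specific to SPCP.

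We quote only textbook facts. For finite convex functions $f$ and $h$ on a Euclidean space, $\partial f$ is monotone and has nonempty values and a closed graph, and $\partial(f+h)=\partial f+\partial h$ \cite[Sections~23 and~24]{R}. If $f$ is Lipschitz, its subgradients are bounded by the Lipschitz constant.

\section{Elimination of the Sparse Component}\label{sec:dist}
In this section we rewrite $(P)$ as an unconstrained problem in $X$ alone. Let $B:=\{Z:\norm{Z-D}_F\le\delta\}$ and
\begin{equation}\label{eq:h}
h(Z):=\min_{S\in\reals^{m\times n}}\{\xi\norm{S}_1:\ Z+S\in B\}.
\end{equation}
This is the distance, in the norm $\xi\norm{\cdot}_1$, from $Z$ to the compact convex set $B$. Hence the minimum is attained, and $h$ is convex and Lipschitz. A pair $(X,S)$ solves $(P)$ exactly when $X$ minimizes $\norm{\cdot}_*+h$ and $S$ is a minimizer in \eqref{eq:h} for $Z=X$.

\begin{lemma}\label{lem:dist}
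Let $\delta>0$ and $Z\in\reals^{m\times n}$.
\begin{enumerate}[(a)]
\item If $S$ is a minimizer in \eqref{eq:h}, $Y\in\partial h(Z)$ and $\theta:=\norm{Y}_F/\delta$, then
\begin{equation}\label{eq:kkt}
-Y\in\xi\,\partial\norm{S}_1,\qquad Y=\theta(Z+S-D),\qquad \theta\,(\norm{Z+S-D}_F-\delta)=0.
\end{equation}
\item The minimizer in \eqref{eq:h} is unique. If $\norm{Z-D}_F\ne\delta$, then $\partial h(Z)$ is a single point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $N:=Z+S-D$. For every $S'$ and every $N'$ with $\norm{N'}_F\le\delta$,
\[
\xi\norm{S'}_1\ \ge\ h(D+N'-S')\ \ge\ \xi\norm{S}_1-\ip{Y,S'-S}+\ip{Y,N'-N}.
\]
The choice $N'=N$ gives the first relation in \eqref{eq:kkt}. The choice $S'=S$ shows that $N$ maximizes $\ip{Y,\cdot}$ over the ball $\norm{N'}_F\le\delta$. Thus $Y=0$ or $N=\delta Y/\norm{Y}_F$, and in both cases the other two relations hold.

(b) If $Z\in B$, the only minimizer is $S=0$. If moreover $\norm{Z-D}_F<\delta$, then \eqref{eq:kkt} forces $\theta=0$ and $Y=0$.

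Now let $Z\notin B$, and take any minimizer $S$ and any $Y\in\partial h(Z)$. Then $S\neq0$, and testing $-Y\in\xi\,\partial\norm{S}_1$ at the points $0$ and $2S$ gives $-\ip{Y,S}=\xi\norm{S}_1>0$. Hence $Y\ne0$, and by (a),
\[
Z+S-D=\delta\,Y/\norm{Y}_F .
\]
Since $S$ and $Y$ were chosen independently, this equation shows that both $S$ and the direction of $Y$ are unique. The equation $-\ip{Y,S}=\xi\norm{S}_1>0$ then fixes the length of $Y$.
\end{proof}

\section{Alternating Direction Method with Lipschitz Objective Functions}\label{sec:adm}
In this section $f$ and $h$ are any convex Lipschitz functions on $\reals^{m\times n}$ whose sum attains its minimum. Call $(\bar X,\bar Y)$ a \emph{KKT pair} if $-\bar Y\in\partial f(\bar X)$ and $\bar Y\in\partial h(\bar X)$. By the sum rule, the minimizers of $f+h$ are exactly the first components of KKT pairs. We consider sequences that satisfy, for all $k\ge0$,
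\begin{align}
Z_k&=X_{k+1}+t_k(Y_k-\hat Y_{k+1}), & -\hat Y_{k+1}&\in\partial f(X_{k+1}),\label{eq:rec1}\\
Z_{k+1}+t_kY_{k+1}&=X_{k+1}+t_kY_k, & Y_{k+1}&\in\partial h(Z_{k+1}).\label{eq:rec2}
\end{align}

\begin{lemma}\label{lem:adm}
Let $\{t_k\}$ be positive and non-increasing, with $\sum_k t_k=\infty$. Then there is a KKT pair $(X^*,Y^*)$ such that $X_k\to X^*$ and $Z_k\to X^*$. If $\sum_k t_k^2=\infty$, the pair can be chosen so that, in addition, $(Y_k,Y_{k+1})\to(Y^*,Y^*)$ along a subsequence.
\end{lemma}

\begin{proof}
Given a KKT pair $(\bar X,\bar Y)$, write $x_k=X_k-\bar X$, $z_k=Z_k-\bar X$, $y_k=Y_k-\bar Y$, $\hat y_k=\hat Y_k-\bar Y$, and
\[
V_k:=\norm{z_k}_F^2+t_k^2\norm{y_k}_F^2,\qquad \Delta_k:=\ip{y_k,z_k}-\ip{\hat y_k,x_k}.
\]
Since $\partial h$ and $\partial f$ are monotone, $\Delta_k\ge0$ for $k\ge1$. The equations in \eqref{eq:rec1} and \eqref{eq:rec2} also hold for the lower-case variables. Squaring them gives
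\begin{align*}
\norm{z_k}_F^2&=\norm{x_{k+1}}_F^2+2t_k\ip{y_k-\hat y_{k+1},x_{k+1}}+t_k^2\norm{Y_k-\hat Y_{k+1}}_F^2,\\
\norm{z_{k+1}+t_ky_{k+1}}_F^2&=\norm{x_{k+1}}_F^2+2t_k\ip{y_k,x_{k+1}}+t_k^2\norm{y_k}_F^2.
\end{align*}
Subtract the first line from the second, expand the remaining square, and use $t_{k+1}\le t_k$:
\begin{equation}\label{eq:descent}
V_{k+1}+t_k^2\norm{Y_k-\hat Y_{k+1}}_F^2+2t_k\Delta_{k+1}\le V_k.
\end{equation}
Thus $\{V_k\}$ is non-increasing, and the other two terms on the left are summable. In particular, $\{Z_k\}$ is bounded and $Z_k-X_{k+1}=t_k(Y_k-\hat Y_{k+1})\to0$. The sequence $\{Y_k\}$ is bounded because $h$ is Lipschitz.

For the first assertion it is now enough to find one KKT pair $(X^*,Y^*)$ whose sequence $\{V_k\}$ tends to $0$ along a subsequence. Being non-increasing, the whole sequence then tends to $0$, so that $Z_k\to X^*$ and $X_{k+1}\to X^*$.

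\medskip\noindent\textbf{Case 1: $\sum_k t_k^2<\infty$.}
Here $t_k\to0$, so $Z_k-X_k\to0$ by \eqref{eq:rec2}. Since $\sum_k t_k\Delta_{k+1}<\infty$ and $\sum_k t_k=\infty$, there is a subsequence $\cK$ along which $\Delta_k\to0$ and $Z_k$ converges, say to $X^*$. The subgradient inequalities at $X_k$ and $Z_k$ give
\[
f(X_k)+h(Z_k)-(f+h)(\bar X)\le\ip{Y_k,z_k}-\ip{\hat Y_k,x_k}=\Delta_k+\ip{\bar Y,Z_k-X_k}.
\]
The right side tends to $0$ along $\cK$. Hence $X^*$ minimizes $f+h$ and belongs to a KKT pair $(X^*,Y^*)$. For this pair $V_k\to0$ along $\cK$, because $t_k(Y_k-Y^*)\to0$.

\medskip\noindent\textbf{Case 2: $\sum_k t_k^2=\infty$.}
Since $\sum_k t_k^2\norm{Y_k-\hat Y_{k+1}}_F^2<\infty$, there is a subsequence $\cK$ along which $Y_k-\hat Y_{k+1}\to0$ and $(Z_k,Y_k)$ converges, say to $(X^*,Y^*)$. Then $(X_{k+1},\hat Y_{k+1})$ has the same limit along $\cK$. The graphs of $\partial f$ and $\partial h$ are closed, so $(X^*,Y^*)$ is a KKT pair, and for this pair $V_k\to0$ along $\cK$.

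For the last assertion, subtract \eqref{eq:rec1} from \eqref{eq:rec2} to get
\[
(Z_{k+1}-Z_k)+t_k(Y_{k+1}-Y_k)=t_k(\hat Y_{k+1}-Y_k).
\]
For $k\ge1$ the two terms on the left have a nonnegative inner product, as $\partial h$ is monotone. Hence $\norm{Y_{k+1}-Y_k}_F\le\norm{\hat Y_{k+1}-Y_k}_F$, and $Y_{k+1}\to Y^*$ along $\cK$ as well.
\end{proof}

\section{Convergence of the Non-smooth Augmented Lagrangian Algorithm}\label{sec:nsa}
In this section we apply the two lemmas to NSA \cite{AGI}, which is restated as \textbf{Algorithm~\ref{alg:nsa}}.

\begin{algorithm}[ht]
\caption{NSA($Z_0,Y_0$)}\label{alg:nsa}
{\small
\begin{algorithmic}[1]
\STATE \textbf{input:} $Z_0,Y_0\in\reals^{m\times n}$ and penalties $0<\rho_0\le\rho_1\le\cdots$
\FOR{$k=0,1,2,\dots$}
\STATE $X_{k+1}\gets\argmin_X\{\norm{X}_*+\ip{Y_k,X-Z_k}+\frac{\rho_k}{2}\norm{X-Z_k}_F^2\}$ \label{step:X}
\STATE $\hat Y_{k+1}\gets Y_k+\rho_k(X_{k+1}-Z_k)$ \label{step:Yhat}
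\STATE $(Z_{k+1},S_{k+1})\gets\argmin_{Z,S}\{\xi\norm{S}_1-\ip{Y_k,Z-X_{k+1}}+\frac{\rho_k}{2}\norm{Z-X_{k+1}}_F^2:\ Z+S\in B\}$ \label{step:ZS}
\STATE $\theta_k\gets$ a Lagrange multiplier of this constraint, written as $\frac12\norm{Z+S-D}_F^2\le\frac12\delta^2$
\STATE $Y_{k+1}\gets Y_k+\rho_k(X_{k+1}-Z_{k+1})$ \label{step:Y}
\ENDFOR
\end{algorithmic}}
\end{algorithm}

The algorithm works on the version of $(P)$ with constraints $X=Z$ and $Z+S\in B$. Its Lagrangian, defined for $\theta\ge0$, is
\begin{equation}\label{eq:L}
\cL(X,Z,S;Y,\theta)=\norm{X}_*+\xi\norm{S}_1+\ip{Y,X-Z}+\frac{\theta}{2}\left(\norm{Z+S-D}_F^2-\delta^2\right).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\delta>0$ and $\sum_k\rho_k^{-1}=\infty$. Then the iterates of Algorithm~\ref{alg:nsa} have the following properties.
\begin{enumerate}[(i)]
\item The limits $X^*=\lim_k X_k=\lim_k Z_k$ and $S^*=\lim_k S_k$ exist, and $(X^*,S^*)$ solves $(P)$.
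\item If $\norm{D-X^*}_F\ne\delta$, then $(Y^*,\theta^*)=\lim_k(Y_k,\theta_k)$ exists, and $(X^*,X^*,S^*,Y^*,\theta^*)$ is a saddle point of $\cL$.
\item If $\norm{D-X^*}_F=\delta$ and $\sum_k\rho_k^{-2}=\infty$, then $\{(Y_k,\theta_k)\}$ has a limit point $(Y^*,\theta^*)$ for which $(X^*,X^*,S^*,Y^*,\theta^*)$ is a saddle point of $\cL$. In particular, $(Y^*,\theta^*)$ maximizes $\cL(X^*,X^*,S^*;Y,\theta)$ over all $Y$ and all $\theta\ge0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~5.2]{AGI}. There, both statements about the multipliers assume $\sum_k\rho_k^{-2}=\infty$. This implies $\sum_k\rho_k^{-1}=\infty$, because $\rho_k^{-2}\le\rho_0^{-1}\rho_k^{-1}$. Part~(ii) also covers sequences such as $\rho_k=k+1$, which that assumption excludes. The proofs in \cite{AGI,AI} use $\rho_k\to\infty$, which is not needed here.
\end{remark}

\begin{remark}
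In \cite{AI} the constraint is $\norm{\pi_\Omega(Z+S-D)}_F\le\delta$, where $\pi_\Omega$ sets the entries outside an index set $\Omega$ to zero. The corresponding function $h$ depends only on $\pi_\Omega(Z)$, and its subgradients and the minimizers $S$ vanish outside $\Omega$. So Lemma~\ref{lem:dist} can be applied in $\reals^\Omega$, and the proof below covers that setting once $\pi_\Omega$ is applied to each residual.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_k=1/\rho_k$ and $f=\norm{\cdot}_*$, and let $h$ be given by \eqref{eq:h}. The function $f+h$ is continuous and coercive, so it attains its minimum. Steps~\ref{step:Yhat} and~\ref{step:Y} are the equations in \eqref{eq:rec1} and \eqref{eq:rec2}. The optimality condition of Step~\ref{step:X} is $-\hat Y_{k+1}\in\partial f(X_{k+1})$. In Step~\ref{step:ZS}, minimize over $S$ first. This shows that $S_{k+1}$ is the minimizer in \eqref{eq:h} for $Z=Z_{k+1}$, and that $Z_{k+1}$ minimizes
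\[
h(Z)-\ip{Y_k,Z}+\frac{\rho_k}{2}\norm{Z-X_{k+1}}_F^2,
\]
which means $Y_{k+1}\in\partial h(Z_{k+1})$. Hence Lemma~\ref{lem:adm} applies. Also, stationarity in $Z$ of the Lagrangian of Step~\ref{step:ZS} reads $Y_{k+1}=\theta_k(Z_{k+1}+S_{k+1}-D)$, so complementary slackness gives
\begin{equation}\label{eq:theta}
\theta_k=\norm{Y_{k+1}}_F/\delta.
\end{equation}

Let $(X^*,Y^*)$ be the KKT pair from Lemma~\ref{lem:adm}, let $S^*$ be the minimizer in \eqref{eq:h} for $Z=X^*$, and let $\theta^*=\norm{Y^*}_F/\delta$. Then $(X^*,S^*)$ solves $(P)$, and \eqref{eq:kkt} holds for $(X^*,S^*,Y^*,\theta^*)$. By $-Y^*\in\partial f(X^*)$ and the first two relations in \eqref{eq:kkt}, the point $(X^*,X^*,S^*)$ minimizes the convex function $\cL(\cdot\,;Y^*,\theta^*)$. By feasibility and the third relation, $(Y^*,\theta^*)$ maximizes $\cL(X^*,X^*,S^*;\cdot)$. So $(X^*,X^*,S^*,Y^*,\theta^*)$ is a saddle point, and only the limits remain to be checked.

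(i) Lemma~\ref{lem:adm} gives $X_k\to X^*$ and $Z_k\to X^*$. We have $\xi\norm{S_k}_1=h(Z_k)\to h(X^*)$ and $Z_k+S_k\in B$. Thus $\{S_k\}$ is bounded, and each of its limit points is a minimizer in \eqref{eq:h} for $Z=X^*$. By Lemma~\ref{lem:dist}(b), $S_k\to S^*$.

(ii) The sequence $\{Y_k\}$ is bounded, and its limit points lie in $\partial h(X^*)$ because the graph of $\partial h$ is closed. By Lemma~\ref{lem:dist}(b), $\partial h(X^*)=\{Y^*\}$. Hence $Y_k\to Y^*$, and $\theta_k\to\theta^*$ by \eqref{eq:theta}.

(iii) By \eqref{eq:theta}, $(Y_k,\theta_k)\to(Y^*,\theta^*)$ along the subsequence given by Lemma~\ref{lem:adm}.
\end{proof}

\end{document}
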